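\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\B}{\mathbb B}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Isospectral Hermitian Quaternion Toeplitz Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the eigenvalues of all the Hermitian quaternion Toeplitz matrices $T_1,T_2,\dots$ determine their generating function, up to an orthogonal change of the imaginary axes and a shift by $\pi$. In degree two they do not. We construct a duality, on pentadiagonal sequences and on a class of rational generating functions, which preserves every eigenvalue of every $T_n$ but in general changes the two eigenvalue functions of the symbol. For pentadiagonal sequences with noncommuting entries it is the only ambiguity. For bandwidth $r\ge3$ we prove uniqueness when the entries do not all commute, the outermost entry has nonzero real part, and either $r$ is prime or the two outermost entries satisfy an explicit generic condition. Uniqueness also holds among sums of $r\ge3$ geometric sequences, for parameters in general position. Finally, a banded sequence with noncommuting entries is never isospectral to a complex one, although this does happen for rational generating functions of degree one.
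\end{abstract}

\section{Introduction}

Let $\Q$ be the algebra of quaternions, with imaginary units ${\tt i},{\tt j},{\tt k}$. A sequence $(t_k)_{k\in\mathbb Z}$ in $\Q$ with $t_{-k}=\bar t_k$ defines the Hermitian Toeplitz matrices
\[
T_n=[t_{j-l}]_{j,l=0}^{n-1},\qquad n=1,2,\dots,
\]
and $T_n$ has $n$ real right eigenvalues. Lin, Ng and Pan \cite{LNP} regard the $t_k$ as the Fourier coefficients of a quaternion-valued generating function $f$. They attach to $f$ a $2\times2$ symbol whose eigenvalues, for summable coefficients, are
\begin{equation}\label{bands}
\check f(x),\ \hat f(x)=t_0+2\sum_{k\ge1}\Re t_k\cos kx\ \mp\ 2\Big|\sum_{k\ge1}\Im t_k\sin kx\Big| .
\end{equation}
These two functions bound the eigenvalues of $T_n$ and give their limiting distribution. See \cite{LLS} for block and multilevel extensions, \cite{GK} for the associated orthogonal polynomials, and \cite{KK} for algebraic properties.

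In both examples of \cite{LNP}, all the $t_k$ lie in one copy of $\C$, so the spectra are those of complex Toeplitz matrices. This suggests an inverse problem. Can one tell from the spectra of $T_1,T_2,\dots$ whether the entries commute? Do these spectra determine $\check f$ and $\hat f$, or even $f$? The aim of this paper is to answer these questions for large classes of banded and rational generating functions. The answer depends on the degree.
\begin{itemize}
\item For $t_k=\alpha\beta^k$ $(k\ge1)$, the unit quaternion $\beta/|\beta|$ has no effect on the spectra, even when it does not commute with $\alpha$ (Theorem \ref{ratdual}).
\item For pentadiagonal matrices, replacing $t_1$ by $\bar t_1t_2/|t_2|$ changes no eigenvalue, although in general it changes $\check f$ and $\hat f$. If $t_1t_2\ne t_2t_1$, this is the only nontrivial ambiguity (Theorem \ref{penta}). A similar duality exchanges the phases of two superposed autoregressive signals (Example \ref{ar}).
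\item For bandwidth $r\ge3$, the spectra determine $f$ up to trivial symmetries, under explicit conditions that hold on a dense open set (Theorem \ref{rigid}). The same is true among sums of $r\ge3$ geometric sequences, for parameters in general position (Theorem \ref{ratrigid}).
\item For every banded sequence, with no further condition, the spectra show whether the entries commute (Theorem \ref{audible}).
\end{itemize}

Earlier inverse problems use different data. One spectrum alone reveals little, since any $n$ real numbers are the eigenvalues of a real symmetric Toeplitz matrix \cite{Landau}. Spectra of all leading submatrices of unstructured matrices are studied in \cite{PS}, and matrices over a field with equal principal minors in \cite{Loewy}. We know of no earlier treatment of the present question. Our uniqueness proofs borrow two ideas. One is the approximation of Verblunsky coefficients by Fourier coefficients of a scattering function \cite{DO,Simon}. The other is the recovery of a set from its pairwise sums, or of an exponential sum from its modulus \cite{SS,BP}.

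The paper is organized as follows. Section 2 constructs isospectral pairs, Section 3 proves the uniqueness theorems, and Section 4 lists what remains open. One technical lemma is proved in the Appendix.

\subsection{Preliminaries}

We identify $f$ with its coefficient sequence, and we need no summability. Objects belonging to a second sequence $f'$ carry a prime; a prime never denotes a derivative.

Put $\ip xy=\Re(x\bar y)$ and $N(x)=\ip xx$. We extend $\ip\cdot\cdot$ complex bilinearly to $\B=\Q\otimes_\R\C$, whose central imaginary unit is written $\iota$. The usual complex representation $\mathcal M$ identifies $\B$ with $\C^{2\times2}$ and $N$ with the determinant. For a square quaternion matrix $A$, the number $\delta(A)=(\det\mathcal M(A))^{1/2}\ge0$ is multiplicative in $A$.

For Hermitian $S$, let $D(S)$ be the product of its eigenvalues. If $S$ is positive definite then $D(S)=\delta(S)$, so the determinant identities of Schur and Jacobi hold for $D$ on such matrices. We also use the Moore--Dyson expansion \cite{Dyson}
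\begin{equation}\label{dyson}
D(S)=\sum_{\pi}\operatorname{sgn}\pi\prod_{\text{cycles }(j_1\cdots j_l)\text{ of }\pi}\Re\big(S_{j_1j_2}S_{j_2j_3}\cdots S_{j_lj_1}\big).
\end{equation}

\begin{definition}
We call $f$ and $f'$ \emph{isospectral} if $T_n$ and $T_n'$ have the same eigenvalues, with multiplicities, for every $n$. We call them \emph{equivalent} if
\[
t_k'=\varepsilon^k(\Re t_k+O\Im t_k)\quad\text{for all }k,
\]
where $\varepsilon=\pm1$ and $O$ is an orthogonal map of the pure quaternions. We call $f$ \emph{commutative} if the $t_k$ commute with each other, that is, if they lie in one copy of $\C$. It has \emph{bandwidth} $r$ if $t_r\neq0$ and $t_k=0$ for $k>r$.
\end{definition}

Equivalent sequences are isospectral. Indeed, a rotation $O$ is conjugation by a unit quaternion, $O=-\mathrm{Id}$ reverses the order of rows and columns, and $\varepsilon=-1$ is conjugation by $\operatorname{diag}((-1)^j)$. Equivalence preserves $\check f$ and $\hat f$ up to a shift by $\pi$.

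\begin{lemma}\label{traces}
The spectra of $T_1,T_2,\dots$ determine $t_0$, every $|t_k|$, and every sum $\sum_{j=1}^{k-1}\ip{t_{k-j}t_j}{t_k}$. In particular, they determine the bandwidth.
\end{lemma}

\begin{proof}
The number $t_0$ is the eigenvalue of $T_1$. The $p$th power sum of the eigenvalues is $\Re\operatorname{tr}T_n^p=\sum_{k=0}^{n-1}(n-k)e_{p,k}$, where $e_{p,k}$ collects the closed walks of $p$ steps with least vertex $0$ and greatest vertex $k$. Hence all $e_{p,k}$ are determined. For $k\ge1$ we have $e_{2,k}=2|t_k|^2$ and $e_{3,k}=6t_0|t_k|^2+6\sum_{j=1}^{k-1}\ip{t_{k-j}t_j}{t_k}$.
\end{proof}

\section{Isospectral Generating Functions}

\subsection{Pentadiagonal Matrices}

\begin{theorem}\label{penta}
Let $f$ have bandwidth $2$, and put $u=t_2/|t_2|$. Let $f^\sharp$ be the sequence of bandwidth $2$ with
\[
t_0^\sharp=t_0,\qquad t_1^\sharp=\bar t_1u,\qquad t_2^\sharp=t_2 .
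\]
\begin{description}
\item[(i)] $f$ and $f^\sharp$ are isospectral. In fact, any two corresponding principal submatrices of $T_n$ and $T_n^\sharp$ have the same eigenvalues.
\item[(ii)] If $t_1t_2\ne t_2t_1$, then every sequence isospectral to $f$ is equivalent to $f$ or to $f^\sharp$.
\item[(iii)] $f$ and $f^\sharp$ are equivalent if and only if $|\Re t_1|=|\Re t_1^\sharp|$. Otherwise their pairs of functions \eqref{bands} differ, also after a shift by $\pi$.
\end{description}
\end{theorem}

\begin{proof}
By scaling we may assume $t_2=u$. Let $\Re u=\cos\varphi$ with $\varphi\in[0,\pi]$. Write $t_1=p+q$, where $p$ is the orthogonal projection of $t_1$ onto the quaternions commuting with $u$. Then $qu=\bar uq$ and $q^2=-|q|^2$.

Consider a cycle of length at least three in \eqref{dyson} whose steps have size at most $2$. Let its least and greatest vertices be $j$ and $j+l$. It consists of two paths between these vertices with disjoint interiors. Each path meets every pair of consecutive interior vertices, so the two paths use the interior vertices alternately. Thus there is one such cycle up to orientation, and it visits all of $j,\dots,j+l$. Its factor in $D(T_n-\lambda I)$ is $\chi_l$, where
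\begin{align*}
\chi_{2k}&=\ip{t_1u^{k-1}t_1}{u^k}=\Re(p^2\bar u)-|q|^2\cos(2k-1)\varphi,\\
\chi_{2k+1}&=\ip{t_1u^k}{u^kt_1}=|p|^2+|q|^2\cos2k\varphi .
\end{align*}
Shorter cycles contribute $t_0-\lambda$, $|t_1|^2$ or $1$. The passage to $f^\sharp$ replaces $(p,q)$ by $(\bar pu,-qu)$. This preserves $|p|$, $|q|$ and $\Re(p^2\bar u)$, and hence every factor in \eqref{dyson}. This proves (i).

For (ii), let $f'$ be isospectral to $f$. By Lemma \ref{traces} it has bandwidth $2$ and the same $t_0,|t_1|,|t_2|$. Now $D(T_{l+1})$ is $\pm2\chi_l$ plus terms made of shorter cycles, so $\chi_l'=\chi_l$ by induction. We have
\[
|t_1|^2-\chi_3=2|q|^2\sin^2\varphi>0,\qquad \chi_4-\chi_2=4|q|^2\sin^2\varphi\cos\varphi .
\]
Therefore $\varphi$, $|q|$, $|p|$ and $\Re(p^2\bar u)$ are the same for $f'$. After a rotation, $u'=u$. Then $p'^2\bar u$ equals $p^2\bar u$ or its conjugate, so $p'=\pm p$ or $p'=\pm\bar pu$. The sign is absorbed by $\varepsilon$, and a rotation about $\Im u$ takes $\varepsilon q'$ to $q$ or to $-qu$ as required.

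For (iii), fix $t_0$, $u$ and $|t_1|$. The Gram matrix of $1,u,t_1$ shows that the equivalence class is described exactly by the pair $(\Re t_1,\ip{t_1}u)$ up to a common sign. The passage to $f^\sharp$ exchanges the two members of this pair, which gives the criterion. Finally, $4\Re t_1$ is the coefficient of $\cos x$ in $\check f+\hat f$.
\end{proof}

\begin{example}
The choices $(t_0,t_1,t_2)=(0,1+{\tt j},{\tt i})$ and $(0,{\tt i}+{\tt k},{\tt i})$ give the same eigenvalues for every $n$. Their functions \eqref{bands} are, respectively,
\[
2\cos x\mp2\sqrt{\sin^2x+\sin^22x}\qquad\text{and}\qquad \mp2\sqrt{\sin^2x+(\sin x+\sin2x)^2}.
\]
\end{example}

\subsection{Rational Generating Functions}

Let $J=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$. For an invertible $A\in\Q^{2\times2}$, define
\[
A^\sharp=\delta(A)\,J^{\rm T}(A^*)^{-1}J .
\]

\begin{theorem}\label{ratdual}
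Fix $t_0\in\R$.
\begin{description}
\item[(i)] For $\alpha,\beta\in\Q$, the sequences $t_k=\alpha\beta^k$ and $t_k'=\alpha|\beta|^k$ $(k\ge1)$ are isospectral.
\item[(ii)] Let $A\in\Q^{2\times2}$ be invertible, and let $b\in\R^{2\times1}$ and $c\in\R^{1\times2}$. Then the sequences $t_k=cA^kb$ and $t^\sharp_k=c(A^\sharp)^kb$ $(k\ge1)$ are isospectral.
\end{description}
\end{theorem}

\begin{proof}
We use the Riccati recursion familiar from Kalman filtering. Let $t_k=cA^kb$ for $k\ge1$, with quaternion matrices of any size. Take $\lambda$ so negative that the finitely many matrices $S_n=T_n-\lambda I$ under consideration are positive definite. Put $R_n=[A^nb,\dots,Ab]$, $P_n=R_nS_n^{-1}R_n^*$ and $P_0=0$. The last row of $S_{n+1}$ is $[cR_n,\ t_0-\lambda]$, and $R_{n+1}=A[R_n,b]$. Block elimination gives $D(S_{n+1})=d_nD(S_n)$, where
\begin{equation}\label{riccati}
d_n=t_0-\lambda-cP_nc^*,\qquad
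P_{n+1}=A\big[P_n+d_n^{-1}(b-P_nc^*)(b-P_nc^*)^*\big]A^* .
\end{equation}
It suffices to show that the two sequences have the same $d_n$.

In (i), take $(c,A,b)=(\alpha,\beta,1)$. Then $P_n$ is real, and \eqref{riccati} involves $\beta$ only through $|\beta|^2$.

In (ii), let $\bar X$ denote the entrywise conjugate of $X$. A positive definite $X\in\Q^{2\times2}$ satisfies $\bar X=\delta(X)J^{\rm T}X^{-1}J$, by the formula for its inverse. Applying this to $X$ and to $AXA^*$, we get
\begin{equation}\label{conj}
\overline{AXA^*}=A^\sharp\bar X(A^\sharp)^* .
\end{equation}
By linearity, \eqref{conj} holds for all Hermitian $X$. The entries of the Hermitian $2\times2$ matrix $P_n$ lie in one copy of $\C$, and $b,c$ are real. So replacing $P_n$ by $\bar P_n$ leaves $d_n$ unchanged and conjugates the bracket in \eqref{riccati}. By \eqref{conj} and induction, $P_n^\sharp=\bar P_n$ and $d_n^\sharp=d_n$.
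\end{proof}

Part (ii) also applies to quaternion vectors $b\neq0$ and $c$ with $cb\in\R$, since a unitary change of basis makes both of them real.

\subsection{An Example from Signal Processing}

If $T_n$ is the covariance matrix of a stationary signal, then $D(T_{n+1}+sI)/D(T_n+sI)$ is the mean square error of linear prediction of order $n$ after independent white noise of variance $s$ is added. So two signals are isospectral exactly when these errors agree for all orders $n\ge0$ and all noise levels.

\begin{example}\label{ar}
The signal $x(t)=\beta x(t-1)+e(t)$, $0<|\beta|<1$, considered in \cite{LNP} has covariances $\alpha\bar\beta^k$, where $\alpha$ is its variance. Add two independent signals of this kind, with variances $\alpha_1,\alpha_2$ and parameters $\beta_j=\rho_ju_j$, where $\rho_j=|\beta_j|$. Since
\[
\operatorname{diag}(\rho_1\bar u_1,\rho_2\bar u_2)^\sharp=\operatorname{diag}(\rho_1\bar u_2,\rho_2\bar u_1),
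\]
the covariance sequences
\[
\alpha_1\rho_1^k\bar u_1^k+\alpha_2\rho_2^k\bar u_2^k\qquad\text{and}\qquad \alpha_1\rho_1^k\bar u_2^k+\alpha_2\rho_2^k\bar u_1^k
\]
are isospectral. The eigenvalues therefore cannot tell which oscillation belongs to which damping rate. When $u_1$ and $u_2$ commute, this is merely a reflection and a translation of a scalar generating function. The theorem shows that it persists when they do not.
\end{example}

\section{Recovering the Generating Function}

\subsection{Banded Matrices}

Let $f$ have bandwidth $r\ge1$. By Lemma \ref{traces}, we may normalize $f$ and all sequences isospectral to it so that $t_0=0$ and $|t_r|=1$. Consider the $\B$-valued Laurent polynomial
\[
a(z)=\sum_kt_kz^k=s(z)+v(z),\qquad s=\sum_{k\ge1}\Re t_k\,(z^k+z^{-k}),\quad v=\sum_{k\ge1}\Im t_k\,(z^k-z^{-k}).
\]
Note that a Laurent polynomial of the form of $v$ is zero unless it has a pole at $0$.

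If $v\ne0$, the lowest term of $N(v)$ has an even exponent and a positive coefficient. Near $0$ we can therefore write
\[
v(z)=\nu(z)E(z),\qquad E(z)=\sum_{k\ge0}E_kz^k,\qquad N(E(z))=1,
\]
where $\nu$ is meromorphic with real coefficients and the $E_k$ are pure quaternions. The pair $(\nu,E)$ is unique up to sign. If $v=0$, take $\nu=0$ and $E={\tt i}$.

The sequence $f$ is commutative exactly when $E$ is constant. Otherwise let $m\ge1$ be least with $E_m\ne0$. Then $E_m\perp E_0$. Also $m<r$, because the part of $v$ orthogonal to $E_0$ is nonzero and is $O(z^{m-r})$.

The function $g=s+\iota\nu$ has a pole of order $r$ at $0$. Hence there is an analytic germ
\[
\zeta(\mu)=\gamma\mu\exp\Big(\sum_{k\ge1}h_k\mu^k\Big)\quad\text{with}\quad g(\zeta(\mu))=\mu^{-r},\qquad \gamma^r=\Re t_r\pm\iota|\Im t_r| .
\]
We take $\gamma=1$ if $t_r=1$. Let $\zeta^*$ be the germ with conjugate coefficients. Put $\omega=e^{2\pi\iota/r}$, and let $\Omega$ be the group generated by $\omega$.

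We list as $\zeta_1,\dots,\zeta_{2r}$ the germs $\zeta(x\mu)$, $x\in\Omega$, which form the \emph{first family}, and the germs $\zeta^*(x\mu)$, which form the \emph{second family}. Changing the sign of $(\nu,E)$ exchanges the families. A pair $\{i,j\}$ of distinct indices is \emph{mixed} if it meets both families, and \emph{unmixed} otherwise. The products $\zeta_i\zeta_j$ of mixed pairs and of pairs in the first family are
\begin{align}
P_{x,y}&=\zeta(x\mu)\zeta^*(y\mu)=xy\,\mu^2\exp\sum_k(h_kx^k+\bar h_ky^k)\mu^k,\label{P}\\
Q_{x,y}&=\zeta(x\mu)\zeta(y\mu)=\gamma^2xy\,\mu^2\exp\sum_kh_k(x^k+y^k)\mu^k\qquad(x\ne y).\label{Q}
\end{align}
Finally, put $\kappa_i=(\mu/\zeta_i)\,d\zeta_i/d\mu=1+O(\mu)$.

\begin{lemma}\label{weights}
To each pair $\{i,j\}$ one can attach a weight $w_{ij}(\mu)$, defined for small $\mu>0$, with the following properties.
\begin{description}
\item[(i)] For each germ $R$, let $W(R)$ be the sum of the $w_{ij}$ over the pairs with $\zeta_i\zeta_j=R$. If $f$ and $f'$ are isospectral, then $W(R)=W'(R)$ for all small $\mu>0$.
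\item[(ii)] A mixed pair has weight $1+O(\mu)$.
\item[(iii)] An unmixed pair has weight $0$ if $f$ is commutative. Otherwise it has weight
\begin{equation}\label{w}
w_{ij}=\tfrac14\kappa_i\kappa_j\,N\big(E(\zeta_i)-E(\zeta_j)\big)+O(\mu^{r+m+1}).
\end{equation}
\end{description}
\end{lemma}

\begin{proof}
See Appendix A.
\end{proof}

In particular, as $\mu\to0$, the sum $W(R)$ tends to the number of mixed pairs with product $R$. For an unmixed pair labelled by $x,y\in\Omega$, in either family, \eqref{w} gives
\begin{equation}\label{lead}
w_{ij}=-\tfrac14|E_m|^2\,|x^m-y^m|^2\,(\zeta_i\zeta_j)^m+O(\mu^{2m+1}).
\end{equation}
Thus the leading terms of unmixed pairs with the same product cannot cancel.

Replacing both $f$ and $f'$ by their negatives if necessary, we assume from now on that $t_r\ne-1$.

\begin{lemma}\label{extra}
Let $f$ be noncommutative, and let $x,y\in\Omega$ be such that $y/x$ generates $\Omega$. Then $Q_{x,y}$ is not the product of a mixed pair. Consequently $W(Q_{x,y})$ is nonzero for small $\mu>0$ and tends to $0$ with $\mu$.
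\end{lemma}

\begin{proof}
Suppose that $Q_{x,y}=P_{x_1,y_1}$. The leading coefficients give $\gamma^{2r}=1$. So $t_r$ is real, $\gamma=1$ and $xy=x_1y_1$. Choose $\theta$ with $\theta^2=xy$, and put $u=x/\theta$ and $u_1=x_1/\theta$. Comparing \eqref{P} with \eqref{Q}, we obtain
\[
h_k\Re(u^k)=\Re(h_ku_1^k),\qquad k\ge1 .
\]
If $\Re(u^k)\ne0$, then $h_k$ is real. If $\Re(u^k)=0$, then $(x/y)^k=-1$, so $r$ divides $2k$. In that case $u_1^k=\pm u^k=\pm\iota$, and again $h_k$ is real. So $\zeta$, and with it $g$, has real coefficients. This means $\nu=0$, a contradiction. The last assertion follows from \eqref{lead}, since $0<m<r$ gives $x^m\ne y^m$.
\end{proof}

\begin{theorem}\label{audible}
A noncommutative banded sequence is not isospectral to any commutative sequence. In particular, it is not isospectral to any sequence of complex Hermitian Toeplitz matrices.
\end{theorem}

\begin{proof}
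An isospectral $f'$ has the same bandwidth. If it is commutative, then each $W'(R)$ is either zero or has a positive limit. Taking $R=Q_{1,\omega}$ contradicts Lemma \ref{extra}.
\end{proof}

Bandedness is needed here. If $\alpha\beta\ne\beta\alpha$, then the sequence $\alpha\beta^k$ in Theorem \ref{ratdual}(i) is noncommutative, while $\alpha|\beta|^k$ is commutative.

\begin{theorem}\label{rigid}
Let $f$ be noncommutative, with bandwidth $r\ge3$ and $\Re t_r\ne0$. Suppose that at least one of the following holds:
\begin{description}
\item[(a)] $r$ is prime;
\item[(b)] $t_{r-1}t_r$ differs from both $t_rt_{r-1}$ and $\bar t_rt_{r-1}$.
\end{description}
Then every sequence isospectral to $f$ is equivalent to $f$.
\end{theorem}

\begin{proof}
Let $f'$ be isospectral to $f$. It has bandwidth $r$, and it is noncommutative by Theorem \ref{audible}.

We note one fact for repeated use. The $r$th power of the leading coefficient of $\zeta_i\zeta_j$ is $\gamma^{2r}$, $1$ or $\bar\gamma^{2r}$, according as the pair lies in the first family, is mixed, or lies in the second family. Since $\Re t_r\ne0$,
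\begin{equation}\label{sep}
\gamma^{2r},\ 1,\ \bar\gamma^{2r}\ \text{ are distinct if $t_r$ is not real.}
\end{equation}

\emph{Step 1: $h_d\ne0$ for some $d$ coprime to $r$.} In case (b), $t_r$ is not real, and $t_{r-1}$ has nonzero components both in the plane $\operatorname{span}(1,t_r)$ and orthogonal to it. The first component gives $g$ a nonzero coefficient at $z^{1-r}$, so $h_1\ne0$. The second gives $E_1\ne0$. In this case we take $d=1$, and we have $m=1$.

In case (a), suppose that $h_k=0$ whenever $r\nmid k$. Then $g(\omega z)=g(z)$, so $N(v)=\nu^2$ is a function of $z^r$. It vanishes at $\pm1$, and since $r$ is odd it vanishes at all $2r$th roots of unity. On the unit circle $v$ is $\iota$ times a real vector, so $v$ vanishes at these points too. Hence $v$ is a constant multiple of $z^r-z^{-r}$, and $f$ is commutative, a contradiction.

\emph{Step 2: we may assume $\zeta'=\zeta$.} By Lemma \ref{weights}, $f$ and $f'$ have the same mixed products, with multiplicities. By \eqref{P} and the identity
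\[
\sum_{x,y\in\Omega}|h_dx^d+\bar h_dy^d|^2=2r^2|h_d|^2,
\]
we get $|h_d'|=|h_d|$. By Lemma \ref{extra}, $Q_{1,\omega}$ is the product of an unmixed pair of $f'$. After exchanging the families of $f'$ if necessary, $Q_{1,\omega}=Q'_{x,y}$. The coefficients of $\mu^d$ in the exponent of \eqref{Q} give $|1+\omega^d|=|x^d+y^d|$, so $y/x=\omega^{\pm1}$. We may take $y=\omega x$ and replace $\zeta'(\mu)$ by $\zeta'(x\mu)$. Then $\psi=\zeta'/\zeta$ satisfies
\[
\psi(\mu)\psi(\omega\mu)=1,\qquad\text{and hence}\qquad \psi(\omega^2\mu)=\psi(\mu).
\]
If $r$ is odd, then $\omega^2$ generates $\Omega$, and so $\psi^2=1$.

If $r$ is even, we are in case (b). The first identity gives $\gamma'^2=\gamma^2$ and $h_1'=h_1$. By \eqref{sep}, \eqref{lead} and $m=1$, the sum $W(Q_{1,\omega^2})$ is nonzero. So $Q_{1,\omega^2}$ is the product of a pair of $f'$, and by \eqref{sep} it equals some $Q'_{x,y}$. Now \eqref{Q} gives $xy=\omega^2$ and $x+y=1+\omega^2$, so $\{x,y\}=\{1,\omega^2\}$. Thus $\psi(\mu)\psi(\omega^2\mu)=1$, and again $\psi^2=1$.

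Therefore $\zeta'=\pm\zeta$. After replacing $t_k'$ by $(-1)^kt_k'$ if necessary, $\zeta'=\zeta$. It follows that $g'=g$, $s'=s$ and $\nu'=\nu$.

\emph{Step 3: each $Q_{x,y}$ is the product of only one pair.} By \eqref{Q}, the germ $Q_{x,y}$ determines $xy$ and $x^d+y^d$, hence $\{x^d,y^d\}$, hence $\{x,y\}$. So it comes from only one pair in the first family. If $t_r$ is not real, then \eqref{sep} excludes all other pairs.

If $t_r=1$, then $r$ is an odd prime, and Lemma \ref{extra} excludes mixed pairs. Suppose that $Q_{x,y}=\zeta^*(x_1\mu)\zeta^*(y_1\mu)$. Then $xy=x_1y_1$ and $|x^d+y^d|=|x_1^d+y_1^d|$. As $r$ is odd, this forces $\{x,y\}=\{x_1,y_1\}$, and $x^k+y^k$ never vanishes. So every $h_k$ is real and $\nu=0$, a contradiction.

\emph{Step 4: recovery of $v$.} By Steps 2 and 3, each pair in the first family has the same weight for $f$ and $f'$. Applying \eqref{lead} to the pair $\{1,\omega\}$ gives $m'=m$. Put
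\[
\Delta(z_1,z_2)=\ip{E(z_1)}{E(z_2)}-\ip{E'(z_1)}{E'(z_2)}=\sum_{k,l}\Delta_{k,l}z_1^kz_2^l .
\]
Since $N(E(z_1)-E(z_2))=2-2\ip{E(z_1)}{E(z_2)}$, formula \eqref{w} yields
\[
\Delta(\zeta(\mu),\zeta(y\mu))=O(\mu^{r+m+1})\qquad\text{for all }y\in\Omega,
\]
the case $y=1$ being trivial.

We claim that $\Delta_{k,l}=0$ for $k+l<r+m$. If not, let $K<r+m$ be the least degree of a nonzero homogeneous part of $\Delta$. Then $\sum_l\Delta_{K-l,l}\,y^l$ vanishes on $\Omega$. Only $l=0$, $l=K$ and $m\le l\le K-m$ can occur. An exponent in the last range satisfies $0<l<r$ and $0<K-l<r$, so it is alone in its residue class modulo $r$. Its coefficient is therefore zero. Setting $y=1$ and using $\Delta_{K,0}=\Delta_{0,K}$ removes the remaining terms. This contradiction proves the claim.

In particular $|E_m'|=|E_m|$. After an orthogonal change of the imaginary axes of $f'$, we have $E_0'=E_0$ and $E_m'=E_m$. By the claim, the components of $E-E'$ along $E_0$ and $E_m$ are $O(z^r)$. The corresponding components of $v-v'=\nu(E-E')$ have no pole at $0$, so they vanish. Since $N(v)=N(v')$, the third components of $v$ and $v'$ have equal squares. They agree after at most one reflection, and then $a'=a$.
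\end{proof}

\begin{remark}
For odd $r$, Steps 1 and 2 do not use $\Re t_r\ne0$. So the spectra of \emph{every} noncommutative sequence of odd prime bandwidth determine $\check f$ and $\hat f$, up to a shift by $\pi$.

Theorem \ref{rigid} cannot be obtained from the limiting eigenvalue distribution. That distribution depends only on $s$ and $N(v)$, which involve $3r$ real parameters before normalization, whereas the equivalence classes involve $4r-2$.
\end{remark}

\subsection{Sums of Geometric Sequences}

We now consider
\begin{equation}\label{geom}
t_k=\sum_{j=1}^r\alpha_j\beta_j^k\qquad(k\ge1),\qquad\alpha_j,\beta_j\in\Q .
\end{equation}
Write $\beta_j=\rho_j\exp({\bf m}_j\theta_j)$, where ${\bf m}_j$ is a pure unit. Then $t_k=\sum_{i=1}^{2r}A_i\xi_i^k$, where the $\xi_i$ are the complex numbers $\rho_je^{\pm\iota\theta_j}$ and the $A_i\in\B$ are the corresponding elements $\alpha_j(1\mp\iota{\bf m}_j)/2$. Note that $N(A_i)=0$.

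We say that \eqref{geom} is \emph{in general position} if the $\xi_i$ are nonzero and multiplicatively independent, and $\ip{A_i}{A_l}\ne0$ for $i\ne l$. For nonzero real $\alpha_j$, as in Example \ref{ar}, the last condition says that no two $\beta_j$ commute. General position holds for almost all parameters.

\begin{theorem}\label{ratrigid}
Let $f$ be given by \eqref{geom} in general position. Consider the sequences of the form \eqref{geom}, with the same $r$ and arbitrary parameters, that are isospectral to $f$. If $r\ge3$, all of them are equivalent to $f$. If $r=2$, they lie in at most two equivalence classes.
\end{theorem}

\begin{proof}
Let $f'$ be such a sequence. By Lemma \ref{traces},
\[
\sum_{i<l}\ip{A_i}{A_l}(\xi_i\xi_l)^k=\sum_{i<l}\ip{A_i'}{A_l'}(\xi_i'\xi_l')^k,\qquad k\ge1 .
\]
The left side has $\binom{2r}2$ distinct bases with nonzero coefficients. So there is a permutation of the edges of the complete graph $K_{2r}$ which matches bases and coefficients.

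The product of the bases of two disjoint edges is also such a product for two other pairs of edges. For adjacent edges of $f$ this is impossible, by multiplicative independence. Hence disjoint edges of $f'$ are matched with disjoint edges of $f$, and by counting, the matching is an automorphism of the line graph of $K_{2r}$. By Whitney's theorem \cite{Whitney}, for $2r\ge5$ every such automorphism comes from a permutation of the vertices. For $2r=4$ the line graph is the octahedron, and the automorphisms of this kind form a subgroup of index two.

It therefore suffices to prove that two of our sequences are equivalent when their matching comes from a vertex permutation. We use only that the bases are distinct and the coefficients nonzero. After relabelling, $\xi_i'\xi_l'=\xi_i\xi_l$ for all $i\neq l$. Thus $\xi_i'=\varepsilon\xi_i$ with a common sign $\varepsilon$, and we may assume $\varepsilon=1$. As $\ip{A_i'}{A_l'}=\ip{A_i}{A_l}$, we get $\ip{t_j'}{t_k'}=\ip{t_j}{t_k}$ for all $j,k\ge1$.

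Write $\eta_k=\Re t_k-\Re t_k'=\sum_i\tau_i\xi_i^k$. Quaternions satisfy $xy+yx=2(\Re x)y+2(\Re y)x-2\ip xy$. So the cubic invariants in Lemma \ref{traces} give
\[
\sum_{j=1}^{k-1}\big(2\eta_j\ip{t_{k-j}}{t_k}-\eta_k\ip{t_j}{t_{k-j}}\big)=0,\qquad k\ge2 .
\]
The left side is an exponential polynomial in $k$. Since $N(A_i)=0$, its terms containing the factor $k$ add up to
\[
2k\sum_{i<l}(\tau_i+\tau_l)\ip{A_i}{A_l}(\xi_i\xi_l)^k .
\]
Hence $\tau_i+\tau_l=0$ for all $i\ne l$, and every $\tau_i$ vanishes. The two sequences now have equal real parts, and their imaginary parts have equal Gram matrices. They are therefore equivalent.
\end{proof}

For $r=2$, Example \ref{ar} with parameters in general position shows that two classes occur. There the duality replaces the $\xi_i$ by the numbers $(\xi_1\xi_2\xi_3\xi_4)^{1/2}/\xi_i$. This is the multiplicative form of the classical ambiguity in recovering four numbers from their pairwise sums \cite{SS}.

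\section{Concluding Remarks}

For superpositions of autoregressive signals in general position, the spectra miss the phase of one component entirely, and they allow the phases of two components to be exchanged. With three or more components, and their number known, they determine the covariances up to equivalence. For banded matrices, the duality is the only ambiguity in the noncommutative pentadiagonal case, and under the conditions of Theorem \ref{rigid} there is none in larger bandwidth.

Two cases are not settled here. The first is that of noncommutative banded sequences with $r\ge3$ which fail the hypotheses of Theorem \ref{rigid}. Some hypothesis is needed, since moving $t_1,t_2$ in Theorem \ref{penta} to the diagonals $l,2l$ gives inequivalent isospectral pairs of every even bandwidth. The second is whether a sequence $cA^kb$ of degree two in general position can have an inequivalent isospectral partner when $cb$ is not real.

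\appendix
\section{Proof of Lemma \ref{weights}}

Fix a small $\mu>0$, and put $F(z)=1-\mu^ra(z)$, $S_n=I-\mu^rT_n$ and $D_n=D(S_n)$. The matrices $S_n$ are positive definite, with $\|S_n^{-1}\|\le2$. Let $y_n$ be the upper right entry of $S_{n+1}^{-1}$. By Jacobi's identity, the first and last diagonal entries of $S_{n+1}^{-1}$ equal $D_n/D_{n+1}$, and the $2\times2$ matrix of its four corners has determinant $D_{n-1}/D_{n+1}$. Hence
\[
|y_n|^2=(D_n^2-D_{n-1}D_{n+1})/D_{n+1}^2
\]
is determined by the spectra. We compute its asymptotics as $n\to\infty$.

\emph{The poles of $F^{-1}$.} Since $E^2=-1$, the elements $\Pi_\pm=(1\mp\iota E)/2$ are complementary idempotents with $N(\Pi_\pm)=0$. Near $z=0$,
\begin{equation}\label{res}
F^{-1}=\frac{\Pi_+}{1-\mu^r(s+\iota\nu)}+\frac{\Pi_-}{1-\mu^r(s-\iota\nu)} .
\end{equation}
The Laurent polynomial $N(F)$ has exponents between $-2r$ and $2r$ and is invariant under $z\mapsto1/z$. Its zeros are therefore exactly the $\zeta_i(\mu)$ and their reciprocals. Put $\varrho=2\mu$. For small $\mu$ we have $|\zeta_i|<\varrho$ and $|\zeta_i\zeta_j|>\varrho^3$.

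Let $\Pi_i$ be $\Pi_+(\zeta_i)$ in the first family and $\Pi_-(\zeta_i)$ in the second. Differentiating $g(\zeta(\mu))=\mu^{-r}$ shows that the corresponding term of \eqref{res} has residue $\kappa_i\zeta_i\Pi_i/r$ at $\zeta_i$.

\emph{The corner entry.} An element of the matrix Wiener algebra within a small distance $\epsilon$ of $1$ has canonical factorizations in both orders, with all factors within $O(\epsilon)$ of $1$ \cite[Chapter XXIX]{GGK}. Thus
\[
F=U_+U_-=V_-V_+,\qquad U_+(0)=V_+(0)=1,
\]
where $U_+^{\pm1},V_+^{\pm1}$ contain only nonnegative powers of $z$, and $U_-^{\pm1},V_-^{\pm1}$ only nonpositive powers. In particular,
\begin{equation}\label{near}
U_+(\zeta_i)=1+O(\mu^{r+1}),\qquad V_+(\zeta_i)=1+O(\mu^{r+1}).
\end{equation}
Put $\sigma=V_+U_-^{-1}=V_+F^{-1}U_+=\sum_k\sigma_kz^k$. By the residue theorem, for $n\ge1$,
\[
\sigma_{-n}=\frac1r\sum_{i=1}^{2r}\kappa_iB_i\zeta_i^n,\qquad B_i=V_+(\zeta_i)\,\Pi_i\,U_+(\zeta_i),\qquad N(B_i)=0 .
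\]
So $\sigma_{-n}=O(\varrho^n)$. The $n$th coefficient of $V_+^{-1}=F^{-1}V_-$ is also $O(\varrho^n)$, since its poles lie among the $1/\zeta_i$.

Let $\sigma^<=\sum_{k<-n}\sigma_kz^k$, and define
\[
Y=V_+^{-1}(\sigma-\sigma^<)=U_-^{-1}-V_+^{-1}\sigma^< .
\]
By the first expression, $Y$ has no exponent below $-n$, and its coefficient at $-n$ is $\sigma_{-n}$. By the second, its part with positive exponents has Wiener norm $O(\varrho^{2n})$. Moreover $FY=U_+-V_-\sigma^<$ agrees with the constant $1$ at the exponents $-n,\dots,0$. Therefore $S_{n+1}$ maps $(Y_{-n},\dots,Y_0)^{\rm T}$ to the last unit vector, up to $O(\varrho^{2n})$. It follows that $y_n=\sigma_{-n}+O(\varrho^{2n})$, and
\begin{equation}\label{asym}
r^2|y_n|^2=\sum_{i<j}w_{ij}\,(\zeta_i\zeta_j)^n+O(\varrho^{3n}),\qquad w_{ij}:=2\kappa_i\kappa_j\ip{B_i}{B_j}.
\end{equation}

\emph{Conclusion.} Subtract \eqref{asym} for two isospectral sequences. The result is an exponential sum which is $O(\varrho^{3n})$, although all its bases exceed $\varrho^3$ in modulus. So the total coefficient of each base vanishes. Finitely many distinct germs take distinct values at all small $\mu>0$, and (i) follows.

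Part (ii) follows from \eqref{near} and $\ip{\Pi_+(0)}{\Pi_-(0)}=1/2$.

For (iii), let $\{i,j\}$ be unmixed. If $f$ is commutative, the factors can be taken in the commutative algebra $\C+\C E_0$. Then $B_i$ and $B_j$ are multiples of the same $\Pi_\pm$, and $w_{ij}=0$. Otherwise, by \eqref{near},
\[
B_i-B_j=\mp\tfrac\iota2\big(E(\zeta_i)-E(\zeta_j)\big)+O(\mu^{r+1}),\qquad E(\zeta_i)-E(\zeta_j)=O(\mu^m).
\]
Since $2\ip{B_i}{B_j}=-N(B_i-B_j)$, this gives \eqref{w}. \qed

\end{document}
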